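# On the Price of Unknown Base Measures in Exponential Family Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semiparametric exponential family graphical models describe mixed data without specifying the distributional type of any node. We determine what this freedom costs. We show that a permutation likelihood ratio procedure with an explicit threshold controls the familywise error, at every sample size $n$, over all such models with $d$ nodes and degree at most $s$. No condition is placed on the base measures, moments, edge weights or eigenvalues. For $n$ at most polynomial in $d$, the procedure finds every edge whose conditional dependence, measured in squared Hellinger distance, exceeds a constant multiple of
$$\frac{s\log d+\sqrt{R\,s\log d}}{n},$$
where $R$ counts the distinguishable conditional laws of a node. We prove that this boundary is minimax optimal for $3\le s\le d^{1/3}$, and that its second term disappears when the base measures are known. Ignorance of the base measures is therefore free precisely when $R\lesssim s\log d$. The price must be paid even on Gaussian data: we exhibit an edge that takes $O(1)$ observations to certify if normality is known, and $V^{1/4+o(1)}$ otherwise, where $V$ is the variance inflation factor.

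## 1 Introduction

Let $\boldsymbol X=(X_1,\dots,X_d)^T$ be a random vector whose coordinates may be continuous, discrete or neither. Yang, Ning and Liu (2014) proposed the model
$$P(\mathrm d\boldsymbol x)\propto\exp\Big(\sum_{j<k}\beta_{jk}x_jx_k\Big)\prod_{j=1}^d\mu_j(\mathrm dx_j),\tag{1.1}$$
in which the base measures $\mu_j$ are unknown and the edge set $E=\{(j,k):j<k,\ \beta_{jk}\ne0\}$ encodes conditional dependence. The analyst need not decide whether a node is Gaussian, Bernoulli, Poisson or something else. Under tail and sparse eigenvalue conditions, they obtained rates of estimation and an asymptotic edge test, and their simulations suggested that the generality costs little power.

Those conditions restrict the very base measures that the model leaves unspecified. Two questions remain. Can the graph be inferred over the whole model (1.1)? And how much harder is this than when the $\mu_j$ are known? This paper answers both.

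First, we construct a graph estimate that, with prescribed probability, has no false edge. Its only assumption beyond (1.1) is a bound on the degree. Its power depends on two quantities that do not involve the units of measurement. The *strength* $\kappa_{jk}$ is a Hellinger measure of conditional dependence, which for Gaussian data is comparable to the absolute partial correlation. The *resolution* $R$ is a covering number of the conditional laws of a node. An edge is found once
$$n\kappa_{jk}^2\gtrsim s\log(nd)+\sqrt{R\,s\log(nd)}.\tag{1.2}$$
The main tool is an inequality with an absolute constant that holds in every one-parameter exponential family. It shows that swaps between suitably matched observations retain a fixed fraction of the Hellinger information.

Second, we prove that neither term of (1.2) can be improved, and that only the first is present when the base measures are known. An unknown base measure can conceal about $R$ strata, each with its own nuisance parameters. An observation that is alone in its stratum then says nothing about the graph. In the hardest models about $n\kappa_{jk}^2$ observations are relevant to the edge. They produce about $(n\kappa_{jk}^2)^2/R$ collisions, and about $s\log d$ collisions are needed.

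### 1.1 Related Works

For graphical models with known node types, Yang et al. (2015), Chen, Witten and Shojaie (2015) and Yu, Gupta and Kolar (2020) study selection and inference under eigenvalue or incoherence conditions. Such conditions have been removed for particular types. For discrete models, Santhanam and Wainwright (2012), Vuffray et al. (2016) and Wu, Sanghavi and Dimakis (2019) use bounds on the edge weights instead. For Gaussian models, Misra, Vuffray and Lokhov (2020) recover the graph from $O(\varrho^{-2}s\log d)$ observations at any condition number, where $\varrho$ is the smallest absolute partial correlation of an edge. We extend this kind of guarantee to all node types at once, with the types unknown, and identify the point at which it fails.

Conditioning on order statistics to remove a base measure goes back to Kalbfleisch (1978). Liang and Qin (2000) introduced the pairwise version, which Ning, Zhao and Liu (2017) and Yang, Ning and Liu (2014) brought to high dimensions. Sei and Yano (2024) prove consistency of a full conditional likelihood estimator in fixed dimension, with bounded sample and parameter spaces. We know of no earlier finite-sample power guarantee over the whole of (1.1), and of no lower bound that isolates the cost of the base measures.

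Unrestricted conditional independence testing is impossible (Shah and Peters, 2020). Canonne et al. (2018) and Neykov, Balakrishnan and Wasserman (2021) give rates for discrete and smooth distributions. Hore et al. (2025) obtain finite-sample tests under stochastic monotonicity by swapping matched pairs. We use a related one-sided comparison, although here the ordering is unknown.

Our proofs also use a bound on the Shtarkov (1987) sum and the symmetrization of Vapnik and Chervonenkis (1971). The lower bound combines the many weak common neighbors of Ren et al. (2015) with incidental parameters in the sense of Neyman and Scott (1948). Making singleton strata uninformative is a familiar device in distribution testing, used for example by Canonne et al. (2018).

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, and $\|\gamma\|_0$ for the number of nonzero entries of $\gamma$. Total variation distance is denoted by $\mathrm{TV}$, and $h^2(P,P')=1-\int\sqrt{\mathrm dP\,\mathrm dP'}$, so that $\mathrm{TV}^2\le2h^2$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The symbols $\lesssim$ and $\asymp$ hide such constants unless stated otherwise. Throughout, $n,d\ge2$, $1\le s\le d-1$, $0<\alpha\le1/2$, and
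$$K=nd/\alpha,\qquad \Lambda=s\log K.$$

### 1.3 Paper Organization

We define strength and resolution in §2 and describe the procedure in §3. The upper and lower bounds are stated in §4, and §5 concludes. The main proofs are in Appendix A, and the supporting lemmas are proved in Appendix B.

## 2 Strength and Resolution in Semiparametric Graphical Models

**Definition 2.1** (Model). The class $\mathcal G(s)$ consists of all distributions (1.1) whose graph has maximum degree at most $s$. The $\mu_j$ are arbitrary $\sigma$-finite Borel measures on $\mathbb R$ for which the normalizing constant is finite and positive.

Put $\beta_{kj}=\beta_{jk}$, $\beta_j=(\beta_{jk})_{k\ne j}$ and $\eta_j=\beta_j^T\boldsymbol X_{\setminus j}$. The law of $X_j$ given $\boldsymbol X_{\setminus j}$ is $P_{j,\eta_j}$, where
$$P_{j,t}(\mathrm dy)=e^{ty-b_j(t)}\mu_j(\mathrm dy).$$
Here $t$ ranges over the interval $T_j$ on which the log-partition function $b_j$ is finite. The size of $\beta_{jk}$ means little while the base measures are arbitrary, so we measure dependence directly.

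**Definition 2.2** (Strength). Let $P^{jk}$ be obtained from $P$ by making $X_j$ and $X_k$ independent given the other variables, while keeping their two conditional laws and the law of the other variables. The strength of $(j,k)$ is $\kappa_{jk}=h(P,P^{jk})$.

**Definition 2.3** (Resolution). Call an interval $I\subset T_j$ *short* if $\mathrm{TV}(P_{j,t},P_{j,u})\le1/8$ for all $t,u\in I$. Let $R_j(\varepsilon)$ be the least number of disjoint short intervals whose union contains $\eta_j$ with probability at least $1-\varepsilon$. Set
$$R_{jk}=\min\{R_j(\kappa_{jk}^2/8),\,R_k(\kappa_{jk}^2/8)\}.$$

The strength vanishes exactly under conditional independence. Since $t\mapsto P_{j,t}$ is continuous in total variation, $R_j(\varepsilon)$ is finite for every model and every $\varepsilon>0$.

### 2.1 Examples

**Ising and ordinal models.** Suppose $X_j$ takes at most $q\ge2$ values, and let $F_t$ be the distribution function of $P_{j,t}$. The likelihood ratio is monotone, so $\mathrm{TV}(P_{j,t},P_{j,u})=\max_y|F_t(y)-F_u(y)|$ and each $F_t(y)$ is nonincreasing in $t$. Summed over the support, $F_t(y)$ varies by at most $q-1$. Hence, for any edge weights,
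$$R_j(0)\le8(q-1).\tag{2.1}$$

**Gaussian graphical models.** If the partial correlation is $\varrho$, then $1-\kappa_{jk}^2=(1-\varrho^2)^{1/4}(1-\varrho^2/4)^{-1/2}$, so $\varrho^2/8\le\kappa_{jk}^2\le\varrho^2$. In terms of the variance inflation factor $V_j=\operatorname{Var}(X_j)/\operatorname{Var}(X_j\mid\boldsymbol X_{\setminus j})$, we have $R_j(\varepsilon)\lesssim\sqrt{V_j\log(2/\varepsilon)}$.

**Poisson graphical models.** Poisson laws with means $m$ and $m'$ are within $|\sqrt m-\sqrt{m'}|$ in total variation. If the conditional mean of $X_j$ is at most $m$, then $R_j(0)\le1+8\sqrt m$.

**Mixed models.** An edge with one binary endpoint has $R_{jk}\le8$, whatever the other endpoint is.

## 3 Graph Estimation and Uncertainty Assessment

### 3.1 A Nuisance-Free Likelihood

Let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be independent copies of $\boldsymbol X$. Fix $j$ and write $Y_i=X_{ij}$ and $W_i=\boldsymbol X_{i\setminus j}$. Let $y_1\le\dots\le y_n$ be the order statistics of the $Y_i$. Define the rank permutation $\Pi$ by $Y_i=y_{\Pi(i)}$, breaking ties uniformly at random. For $\gamma\in\mathbb R^{d-1}$, define a distribution on permutations by
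$$Q_\gamma(\pi)=\frac{\exp\big(\sum_iy_{\pi(i)}\gamma^TW_i\big)}{\sum_{\pi'}\exp\big(\sum_iy_{\pi'(i)}\gamma^TW_i\big)}.$$
The measure $\mu_j^{\otimes n}$ is exchangeable, so the law of $\Pi$ given $W=(W_i)$ and $y=(y_i)$ is $Q_{\beta_j}$. Thus
$$L_j(\gamma)=Q_\gamma(\Pi)$$
is an exact conditional likelihood. It involves neither the base measures nor the tie-breaking. For $n=2$, its negative logarithm is the loss of Yang, Ning and Liu (2014).

### 3.2 Graph Inference: A Symmetric Likelihood Ratio Test

Let $\Gamma=\{\gamma\in\mathbb R^{d-1}:\|\gamma\|_0\le s\}$.

**Algorithm 1** Confidence graph from the permutation likelihood

1. For each $j\in[d]$, form $\mathcal C_j=\{\gamma\in\Gamma:L_j(\gamma)>e^{-10\Lambda}\sup_\Gamma L_j\}$.
2. Put $(j,k)$ in $\widehat E$ if $\gamma_k\ne0$ for all $\gamma\in\mathcal C_j$, or if $\gamma_j\ne0$ for all $\gamma\in\mathcal C_k$.

Besides the data, the only inputs are $s$ and $\alpha$. The decision is symmetric in $j$ and $k$ and is unchanged by affine changes of units.

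## 4 Theoretical Properties

We first give guarantees for Algorithm 1 and then show that they cannot be improved.

### 4.1 Theoretical Results for the Confidence Graph

**Theorem 4.1** (Validity and power). There is an absolute constant $C$ such that the following hold for every $P\in\mathcal G(s)$.

(i) With probability at least $1-\alpha$, $\beta_j\in\mathcal C_j$ for all $j$, and hence $\widehat E\subset E$.

(ii) With probability at least $1-\alpha$, $\widehat E$ contains every pair $(j,k)$ such that
$$n\kappa_{jk}^2\ge C\big(\Lambda+\sqrt{R_{jk}\Lambda}\big).\tag{4.1}$$

In particular, if all edges satisfy (4.1), then $\widehat E=E$ with probability at least $1-2\alpha$.

The next result supplies the benchmark. It is in the spirit of Wong and Shen (1995) and Baraud and Chen (2020).

**Proposition 4.2** (Known base measures). Suppose the $\mu_j$ are known, and replace $L_j$ in Algorithm 1 by the ordinary likelihood of $(Y_i)$ given $(W_i)$. Then Theorem 4.1 holds with (4.1) replaced by $n\kappa_{jk}^2\ge C\Lambda$.

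**Remark 4.3.** A sparse eigenvalue condition excludes strong interactions. At $\beta_j$, the second derivative of the pairwise loss in the direction $\beta_j$ is an average of terms $x^2e^x/(1+e^x)^2\le1/2$. A lower sparse eigenvalue $\rho_*$, as in Assumption 4.3 of Yang, Ning and Liu (2014), therefore forces $\|\beta_j\|_2^2\le1/(2\rho_*)$. Theorem 4.1 has no such restriction.

### 4.2 Theoretical Results on Optimality

Call a model *$q$-valued* if each node takes at most $q$ values. Below, $d_0$ is an absolute constant.

**Theorem 4.4** (Testing one edge). Let $d\ge d_0$, $3\le s\le d^{1/3}$, $q\ge2$ and
$$\rho=c\min\Big\{1,\ \frac{s\log d+\sqrt{q\,s\log d}}{n}\Big\}.$$
Over the $q$-valued models in $\mathcal G(s)$, every test of $\beta_{12}=0$ against $\kappa_{12}^2\ge\rho$ has worst-case type I and type II errors summing to at least $1/2$. With $\rho=c\min\{1,s\log d/n\}$, the same holds over a family of binary models that share known base measures.

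The price remains when every edge is promised to be strong.

**Theorem 4.5** (Exact recovery). Let $d\ge d_0$, $q\ge5$, $0<\rho\le c$ and $n\rho\le c(\log d+\sqrt{q\log d})$. For every graph estimator there is a $q$-valued model in $\mathcal G(2)$, with $\kappa_{jk}^2\ge\rho$ on all edges, under which the estimator equals $E$ with probability at most $1/2$.

It also remains when the data are exactly Gaussian. For $V\ge2$, let $P_V$ be the law of
$$(Z+V^{-1/2}\epsilon_1,\ Z+V^{-1/2}\epsilon_2,\ Z).$$
Here $Z\sim N(0,1)$ is independent of $(\epsilon_1,\epsilon_2)$, a standard bivariate normal pair with correlation $1/2$. The first two nodes have partial correlation $1/2$ and variance inflation factors of order $V$.

**Theorem 4.6** (Gaussian data). Let $d=3$, and consider a test that has level $\alpha$ over all models (1.1) with $\beta_{12}=0$. If $n^4\log(40n)\le cV$, its power at $P_V$ is at most $\alpha+0.2$.

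For fixed $\alpha$, Theorem 4.1 finds this edge from $O(V^{1/4}\sqrt{\log V})$ observations, so the exponent $1/4$ is exact. The classical partial correlation test, which relies on normality, needs $O(1)$ observations.

We now collect the bounds. Let $\mathcal G(s,R)$ consist of the models in $\mathcal G(s)$ with $\max_jR_j(0)\le R$. Let $\rho^*$ be the infimum of those $\rho$ for which some estimator satisfies
$$\mathbb P\big(\{(j,k):\kappa_{jk}^2>\rho\}\subset\widehat E\subset E\big)\ge0.9\quad\text{for all }P\in\mathcal G(s,R).$$
Define $\rho^*_{\mathrm{known}}$ in the same way for estimators that are given the base measures.

**Corollary 4.7** (The price of unknown base measures). Fix $A\ge1$. If $d\ge d_0$, $3\le s\le d^{1/3}$, $n\le d^A$ and $R\ge8$, then, with constants depending only on $A$,
$$\rho^*\asymp\min\Big\{1,\frac{s\log d+\sqrt{R\,s\log d}}n\Big\},\qquad\rho^*_{\mathrm{known}}\asymp\min\Big\{1,\frac{s\log d}n\Big\}.$$
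Next, let $s\ge2$ be fixed, $32\le R\le d^A$ and $d^{-A}\le\rho\le c$. Among models in $\mathcal G(s,R)$ whose edges all have $\kappa_{jk}^2\ge\rho$, the sample complexity of exact recovery is of order $(\log d+\sqrt{R\log d})/\rho$.

*Proof.* The upper bounds are Theorem 4.1 and Proposition 4.2 with $\alpha=0.05$. For the lower bounds, apply Theorems 4.4 and 4.5 with $q=\lfloor R/8\rfloor+1$, and use (2.1). □

## 5 Conclusion

Valid graph inference in the semiparametric model requires no assumption beyond sparsity. In the range of Corollary 4.7, and while the boundary is below one, not knowing the base measures multiplies the detection boundary by a factor of order $1+\sqrt{R/(s\log d)}$. This factor is bounded for binary data, moderate counts and well-conditioned Gaussian data.

The results are statistical rather than computational. Algorithm 1 searches over supports and its likelihood involves a permanent, and we have not optimized the constants. Our tests are designed for the whole model; under additional regularity, debiased tests of a single edge can detect weaker signals. For exact recovery with all edges strong, we have determined the optimal rate only for bounded $s$.

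## A Proof of the Main Results

### A.1 Proof of Theorem 4.1

Fix $j$ and drop it from the notation. Write $p_t(y)=e^{ty-b(t)}$, $\eta_i=\beta^TW_i$, $\xi_i=\gamma^TW_i$ and $\Gamma_k=\{\gamma\in\Gamma:\gamma_k=0\}$. We will use $K\ge8$, $\max(n,d)\le K/4$ and $nd\le K/2$. Events asserting the existence of some $\gamma$ are projections of Borel sets, so they are universally measurable.

Given finitely many affine functions of $\gamma$, a *cell* is a maximal subset of $\Gamma$ on which their signs, in $\{-,0,+\}$, are constant. In $\mathbb R^s$, $N$ hyperplanes create at most $\sum_{i\le s}2^i\binom Ni\le(3N)^s$ sign vectors. Summing over supports shows that
$$N\text{ affine functions divide }\Gamma\text{ into at most }(3Nd)^s\text{ cells}.\tag{A.1}$$

Our first lemma controls the likelihood uniformly over the unbounded set $\Gamma$.

**Lemma A.1.** For every $\Gamma'\subset\Gamma$, every real $t$ and every set $\mathcal A$ of permutations determined by $(W,y)$,
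$$\mathbb P\Big(\Pi\in\mathcal A,\ \sup_{\Gamma'}L\ge e^tL(\beta)\,\Big|\,W,y\Big)\le e^{-t}\Big\{11e^{8\Lambda}\sup_{\gamma\in\Gamma'}Q_\gamma(\mathcal A)+e^{-20\Lambda}\Big\}.$$

*Proof.* See §B.1. □

Take $\Gamma'=\Gamma$, $t=10\Lambda$ and $\mathcal A$ the set of all permutations. Then $\mathbb P(\beta\notin\mathcal C_j)\le12K^{-2}\le\alpha/d$, which proves (i).

For (ii), we measure the information in a single swap. Let $\phi(x)=1/(1+e^{-x})$, and let
$$H(x,x')=1-\sqrt{\phi(x)\phi(x')}-\sqrt{\phi(-x)\phi(-x')}$$
be the squared Hellinger distance between Bernoulli laws with log-odds $x$ and $x'$. For independent $Y\sim P_t$ and $Y'\sim P_u$, define
$$D(t,u;a)=\mathbb E\,H\big((Y-Y')(t-u),\,(Y-Y')a\big)\in[0,1].$$
Then $D(t,u;a)=D(u,t;-a)$. As a function of $a$, it is continuous, vanishes at $t-u$, and is nondecreasing as $a$ moves away from $t-u$ in either direction.

**Lemma A.2** (Swaps retain Hellinger information). The following hold for every base measure.

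(a) If $a\le0\le t-u$, then $D(t,u;a)\ge\mathrm{TV}^2(P_t,P_u)/8$.

(b) Let $u_-\le t_1\le t_2\le u_+$. Suppose that $\mathrm{TV}(P_{t_1},P_{t_2})\le1/4$, $\mathrm{TV}(P_{u_-},P_{t_1})\le1/8$ and $\mathrm{TV}(P_{u_+},P_{t_2})\le1/8$. Then for all real $a_-,a_+$,
$$\sum_{i=1}^2\big\{D(t_i,u_-;a_-)+D(t_i,u_+;a_+)\big\}\ge\frac{h^2(P_{t_1},P_{t_2})}{800}.$$

*Proof.* See §B.2. □

Fix $k$ with $\kappa=\kappa_{jk}>0$, and put $R=R_j(\kappa^2/8)$. Give the pair of observations $\{i,l\}$ the weight $D(\eta_i,\eta_l;\xi_i-\xi_l)$. Let $M(\gamma)$ be the largest total weight of a matching, that is, of a collection of disjoint pairs.

**Lemma A.3.** For every $\gamma\in\Gamma_k$, we have $\operatorname{Var}M(\gamma)\le2\,\mathbb EM(\gamma)$ and
$$\mathbb EM(\gamma)\ge4m,\qquad\text{where } m=c\min\{n\kappa^2,\ n^2\kappa^4/R\}.$$

*Proof.* See §B.3. □

Suppose that $n\kappa^2\ge C(\Lambda+\sqrt{R\Lambda})$, with $C$ large enough that $m\ge448\Lambda$. We proceed in three steps.

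**Step (i): A heavy matching exists for all $\gamma\in\Gamma_k$ at once.** Round the weights down to multiples of $1/n$, and let $M^\flat(\gamma)\ge M(\gamma)-1/2$ be the resulting optimum. By Lemma A.3 and Chebyshev's inequality, $\mathbb P(M^\flat(\gamma)\ge m)\ge1/2$ for each $\gamma\in\Gamma_k$.

For $v\in[n]$, the set $\{a:D(\eta_i,\eta_l;a)<v/n\}$ is an open interval containing $\eta_i-\eta_l$. Call its finite endpoints *breakpoints*. The rounded weights are determined by the signs of $\gamma^T(W_i-W_l)-a$, as $a$ runs over the breakpoints of each pair. For up to $2n$ observations there are at most $4n^3$ such functions. By (A.1), they create at most $(12n^3d)^s\le e^{3\Lambda}$ cells.

Let $\widetilde M^\flat$ be computed from an independent second sample of size $n$. Conditioning on the first sample gives
$$\mathbb P\big(\exists\gamma\in\Gamma_k:M^\flat(\gamma)<m/8\big)\le2\,\mathbb P\big(\exists\gamma\in\Gamma_k:M^\flat(\gamma)<m/8,\ \widetilde M^\flat(\gamma)\ge m\big).$$
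Condition on both samples, and exchange their $i$th observations with probability $1/2$, independently over $i$. This leaves their joint law unchanged.

Fix a cell. If the event on the right can occur for this cell, then some matching of rounded weight at least $m$ uses at most one of the two $i$th observations for every $i$. Its pairs land in the first sample independently, each with probability $1/4$. By the Chernoff bound, $M^\flat<m/8$ has conditional probability at most $e^{-m/32}$. Therefore
$$\mathbb P\Big(\inf_{\Gamma_k}M^\flat<m/8\Big)\le2e^{3\Lambda-m/32}.\tag{A.2}$$

**Step (ii): One test rejects a whole cell.** Condition on a value of $W$ for which $\inf_{\Gamma_k}M^\flat\ge m/8$. For each cell of the first sample that meets $\Gamma_k$, choose a matching of rounded weight at least $m/8$, and discard its pairs of rounded weight zero. Each remaining pair $e=(i,l)$ has a breakpoint $a_e$ with two properties:

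- $D(\eta_i,\eta_l;a_e)$ equals the rounded weight of $e$;
- $a_e$ lies between $\eta_i-\eta_l$ and $\xi_i-\xi_l$ for every $\gamma$ in the cell.

These choices do not depend on the $Y_i$. With $\Delta_e=y_{\pi(i)}-y_{\pi(l)}$, set
$$F(\pi)=\prod_{e=(i,l)}\bigg\{\frac{\phi(\Delta_ea_e)}{\phi(\Delta_e(\eta_i-\eta_l))}\bigg\}^{1/2}.$$
Under $Q_\gamma$, condition on the unordered pairs $\{\pi(i),\pi(l)\}$ and on the unmatched coordinates of $\pi$. The orientations of the pairs are then independent, with probabilities $\phi(\Delta_e(\xi_i-\xi_l))$. For $\gamma=\beta$, this and the independence of the $Y_i$ given $W$ yield
$$\mathbb E[F(\Pi)\mid W]=\prod_e\{1-D(\eta_i,\eta_l;a_e)\}\le e^{-m/8}.$$

For $\gamma$ in the cell, each factor of $1/F$ has conditional $Q_\gamma$-mean
$$\phi(x'')\sqrt{\phi(x)/\phi(x')}+\phi(-x'')\sqrt{\phi(-x)/\phi(-x')},$$
where $x'$ lies between $x$ and $x''$. Replacing $x''$ by $x'$ moves weight to the larger of the two square roots. The mean is therefore at most $1-H(x,x')\le1$, and so $\mathbb E_{Q_\gamma}[1/F]\le1$.

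Let $\mathcal A$ be the set of permutations for which $F\le e^{-m/16}$ in all these cells. Markov's inequality gives
$$\mathbb P(\Pi\notin\mathcal A\mid W)\le e^{3\Lambda-m/16},\qquad\sup_{\gamma\in\Gamma_k}Q_\gamma(\mathcal A)\le e^{-m/16}.\tag{A.3}$$

**Step (iii): Conclusion.** Combine (A.2), (A.3) and Lemma A.1 with $t=-10\Lambda$. Since $m\ge448\Lambda$,
$$\mathbb P\Big(\sup_{\Gamma_k}L\ge e^{-10\Lambda}L(\beta)\Big)\le2e^{-11\Lambda}+e^{-25\Lambda}+12e^{-10\Lambda}\le15K^{-10}\le\alpha/d^2.$$
Outside this event, $\mathcal C_j\cap\Gamma_k=\emptyset$. For each pair satisfying (4.1), apply this at the endpoint attaining $R_{jk}$. A union bound proves (ii). □

### A.2 Proof of Proposition 4.2

Let $\ell(\gamma)=\prod_ip_{\xi_i}(Y_i)$, with $p_t=0$ for $t\notin T$. Condition on $W$ and put $G_i=\{y:\sup_tp_t(y)\le K^2p_{\eta_i}(y)\}$. For $t>\eta_i$, the sets $\{p_t>K^2p_{\eta_i}\}$ are nested open half-lines, each of $P_{\eta_i}$-probability at most $K^{-2}$. The same holds for $t<\eta_i$. Hence, except with probability $2nd/K^2\le\alpha/4$, we have $Y_i\in G_i$ for all observations and all nodes. The bounds below concern intersections with this event.

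The function $t\mapsto p_t(y)$ is continuous and log-concave on $T$, so its total variation is at most $2\sup_tp_t(y)$. The integral of this variation over $G_i$ is at most $2K^2$. We can therefore cut $T$ into at most $2K^2n^2+1$ intervals, each with integrated variation at most $n^{-2}$. For such an interval $I$, the envelope $\bar p=1_{G_i}\sup_{t\in I}p_t$ satisfies
$$\int\bar p\,\mathrm d\mu\le1+n^{-2},\qquad\int\sqrt{\bar p\,p_{\eta_i}}\,\mathrm d\mu\le1-h^2(P_{\eta_i},P_t)+n^{-1}\quad(t\in I).$$

By (A.1), comparing each $\xi_i$ with the endpoints of its intervals creates at most $(9n^3K^2d)^s\le e^{5\Lambda}$ cells. On each cell, $\ell$ is bounded by a product of envelopes. Applying Markov's inequality to the resulting likelihood ratio, and then to its square root, gives
$$\mathbb P\Big(\sup_\Gamma\ell\ge e^{10\Lambda}\ell(\beta)\Big)\le e^{1-5\Lambda},\qquad\mathbb P\Big(\sup_{\Gamma_k}\ell\ge e^{-10\Lambda}\ell(\beta)\,\Big|\,W\Big)\le e^{1+10\Lambda-S}.$$
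Here $S=\inf_{\Gamma_k}\sum_ih^2(P_{\eta_i},P_{\xi_i})$, and a summand is read as $1$ if $\xi_i\notin T$. The first bound proves validity.

For fixed $\gamma\in\Gamma_k$, inequality (B.1) below and the triangle inequality show that each summand has mean at least $\kappa^2/4$. The variance of the sum is at most its mean. By convexity of $b$, each summand is monotone in $\xi_i$ on either side of $\eta_i$. Step (i) of §A.1 therefore applies with single observations in place of pairs and with $m=n\kappa^2/16$. It gives $S\ge m/8$ except with probability $2e^{3\Lambda-m/32}$. A union bound completes the proof. □

### A.3 Proof of Theorem 4.4

We place priors on the null and the alternative, and bound the total variation between the two mixture laws of the sample. Put $r=s-1$, and let $S,S'$ be independent uniform $r$-subsets of $[p]$, where $p\ge d/4$.

**Lemma A.4.** Suppose the laws $P_S$ have densities $F_S$ with respect to $P_{\rm alt}$, and $\mathbb E_{\rm alt}F_SF_{S'}\le d^{|S\cap S'|/6}$ for all $S,S'$. Then $\mathrm{TV}(\mathbb E_SP_S,P_{\rm alt})\le Cd^{-1/12}$.

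*Proof.* The variable $|S\cap S'|$ is dominated in convex order by a $\mathrm{Binomial}(r,r/p)$ variable (Hoeffding, 1963, Theorem 4). The $\chi^2$-divergence is thus at most $\exp(r^2d^{1/6}/p)-1\le\exp(4d^{-1/6})-1$. □

Nodes 1 and 2 carry spins $\sigma_1,\sigma_2\in\{\pm1\}$, and we write $u=(\sigma_1+\sigma_2)/2$. There are $p$ further spins $\tau_l$, called leaves. We will use the following consequence of compactness:

$(*)$ Suppose $(\sigma_1,\sigma_2)$ has law proportional to $\exp(Ju^2+xu)$, where $J$ lies between two positive absolute constants and $|x|\le2$. Then its Hellinger distance from the product of its marginals is at least an absolute constant.

**Step (i): The term $s\log d$.** Add a gate $g\in\{0,1\}$ and take $p=d-3$. Let $\theta=r^{-1/2}$ and $J=r\log\cosh\theta\in[0.4,0.5]$. Define
$$P_S\propto w^g\exp\Big\{Mg(\sigma_1-\sigma_2-2)+\theta u\sum_{l\in S}\tau_l\Big\},\qquad P_{\rm alt}\propto w^g\exp\big\{Mg(\sigma_1-\sigma_2-2)+Ju^2\big\}.$$
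These are binary models in $\mathcal G(s)$ with common base measures, and $\beta_{12}=0$ under $P_S$. They give the same law to $(g,\sigma_1,\sigma_2)$.

Let $\lambda=\min\{1/2,\ r\log d/(12n)\}$. As $M\to\infty$, the event $g=1$ forces $u=0$. Choose $w$ so that the probability of $g=0$ tends to $\lambda$. For large $M$ we have $P_{\rm alt}(u\ne0)\le\lambda$, and $(*)$ gives $\kappa_{12}^2(P_{\rm alt})\ge c\lambda$.

The likelihood ratio of one observation is $\prod_{l\in S}(1+u\tau_l\tanh\theta)$. For $n$ observations,
$$\mathbb E_{\rm alt}F_SF_{S'}\le\big[1+\lambda\{(1+1/r)^{|S\cap S'|}-1\}\big]^n\le\exp(2n\lambda|S\cap S'|/r)\le d^{|S\cap S'|/6}.$$
Lemma A.4 proves the second assertion of the theorem. It also proves the first when $N:=\lfloor(q-1)/2\rfloor<s\log d$.

From now on we assume $N\ge s\log d$. It remains to construct an indistinguishable alternative with $\kappa_{12}^2\gtrsim\min\{1,\sqrt{Nr\log d}/n\}$.

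**Step (ii): Hiding strata in the base measures.**

**Lemma A.5.** Let $d\ge3$, and let the weights $\beta_{jk}\ge0$ have a connected graph. For $z=0,\dots,N$, let
$$P^{(z)}(\boldsymbol e)\propto\exp\Big(\sum_{j<k}\beta_{jk}e_je_k\Big)\prod_j\nu_{j,z}(e_j)$$
be a law on $\{-1,0,1\}^d$. Draw $z$ with probability $\lambda_z>0$, draw $\boldsymbol e$ from $P^{(z)}$, and let $P^\circ$ be the law of $(Mz+e_j)_{j\le d}$. For each $M\ge3$ there is a model $P^M$ of the form (1.1), with the same weights, in which node $j$ takes at most $\sum_z|\operatorname{supp}\nu_{j,z}|$ values. As $M\to\infty$,
$$\mathrm{TV}(P^M,P^\circ)\to0,\qquad\kappa_{jk}^2(P^M)\to\sum_z\lambda_z\kappa_{jk}^2(P^{(z)}).$$

*Proof.* See §B.4. □

Our priors have finite support, so one large $M$ can be chosen at the end. We may thus work as if $(z,\boldsymbol e)$ were observed.

Take $p=\lfloor d/2\rfloor-2$. The remaining $\lceil d/2\rceil$ nodes have $e_j\equiv0$ and form a path, and each spin is attached to its own path node. These edges have weight 1. They make the graph connected and have no effect on $P^{(z)}$.

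In stratum 0, which has probability $1-\lambda$, all $e_j$ are zero. Each other stratum has probability $\lambda/N$, where now
$$\lambda=\min\{1/2,\ c_0\sqrt{Nr\log d}/n\}$$
for a small absolute constant $c_0\le1$. Note that $n\lambda\le N$, and that each node takes at most $2N+1\le q$ values.

**Step (iii): The priors.** Let $a=r^{-1/2}$, and define $0<\theta'<\theta<a$ by $\tanh\theta=\tanh a\tanh1$ and $\tanh\theta'=\tanh\theta\tanh1$. Introduce hidden signs $\omega\in\{\pm1\}^p$ and the law
$$\nu_S(\sigma,\tau,\omega)\propto\exp\Big\{u\sum_{l\in S}(\theta\tau_l+a\omega_l)-\sum_{l=1}^p\tau_l\omega_l\Big\}.$$
The addition formula for $\cosh$ gives
$$\sum_{\omega_l}e^{u(\theta\tau_l+a\omega_l)-\tau_l\omega_l}=2\cosh(1)\frac{\cosh(au)}{\cosh(\theta u)},\tag{A.4}$$
$$\sum_{\tau_l}e^{u(\theta\tau_l+a\omega_l)-\tau_l\omega_l}=2\cosh(1)\frac{\cosh(\theta u)}{\cosh(\theta'u)}\,e^{(a-\theta')u\omega_l}.\tag{A.5}$$
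By (A.4), $\tau$ is uniform and independent of $\sigma$ under $\nu_S$. By (A.5), the law of $\sigma$ given $\omega$ is proportional to $\exp(Ju^2+xu)$, where
$$J=\frac r2\log\Big(1+\frac{\sinh^2\theta}{\cosh^21}\Big)\asymp1,\qquad x=(a-\theta')\sum_{l\in S}\omega_l.$$
Given $\sigma$, the signs $(\omega_l)_{l\in S}$ are independent, with means at most $a$ in absolute value. Hence $\mathbb Ex^2\le a^2(r+r^2a^2)=2$. Writing $f$ for the density of $\omega_S$ with respect to the uniform law, we obtain
$$\mathbb P(|x|\le2)\ge1/2,\qquad\mathbb E_{\rm unif}f^2\le(1+a^2)^r\le e.\tag{A.6}$$

*Null prior.* Draw $S$ uniformly. Independently for each $z\ge1$, draw $\omega^z$ from its marginal under $\nu_S$, and let $P^{(z)}=\nu_S(\cdot\mid\omega^z)$. The weights do not depend on $z$, the degrees are at most $\max(3,r+1)=s$, and $\beta_{12}=0$.

*Alternative prior.* Use the same construction with $S$ replaced by $r$ additional fictitious leaves, and sum these leaves out. The spins $\sigma_1,\sigma_2$ now have a direct edge of weight $J/2$, and the real leaves are independent of them within each stratum. By (A.6) and Hoeffding's inequality, at least $N/4$ strata have $|x|\le2$, except with probability $e^{-N/8}$. In that case $(*)$ and Lemma A.5 give $\kappa_{12}^2\ge c\lambda$.

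**Step (iv): Only collisions carry information.** Condition on the stratum labels of the sample. Given $S$, different strata are independent. Consider a stratum $z\ge1$ with $k$ observations. Let $\boldsymbol\sigma$ and $\boldsymbol\tau_l$ collect the $k$ values of $\sigma$ and $\tau_l$.

Under the alternative mixture, the $\boldsymbol\tau_l$ are i.i.d. and independent of $\boldsymbol\sigma$. The null mixture for a given $S$ has density $G_S=G(\boldsymbol\sigma,(\boldsymbol\tau_l)_{l\in S})$ with respect to it. The function $G$ is symmetric in the leaves. Since $\boldsymbol\sigma$ has the same law under both mixtures, $\mathbb E_{\rm alt}[G\mid\boldsymbol\sigma]=1$. By (A.4), $G\equiv1$ if $k\le1$.

We claim that $\mathbb E_{\rm alt}G^2\le C_1^k$ for an absolute constant $C_1$. By Jensen's inequality, it suffices to bound the second moment of the likelihood ratio with $\omega_S$ revealed. That ratio is
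$$f(\omega_S)\cdot\frac{\prod_{i\le k}\nu_S(\sigma^i\mid\omega)}{\mathbb P(\boldsymbol\sigma)}\cdot\prod_{i\le k}\prod_{l\in S}\frac{\nu_S(\tau_l^i\mid u^i,\omega_l)}{\nu_S(\tau_l^i\mid u=0,\omega_l)}.$$
Restricting to $|x|\le2$ shows that $\mathbb P(\boldsymbol\sigma)\ge c^k/2$, so the middle factor is at most $C^k$. Given $(\boldsymbol\sigma,\omega_S)$, the last $kr$ factors are independent under the alternative, have mean one, and lie in $[e^{-2\theta},e^{2\theta}]$. Each has second moment at most $1+C/r$. Together with (A.6), this proves the claim.

For a symmetric function of $r$ i.i.d. variables, the covariance of two copies that share $v$ arguments is at most $v/r$ times the variance (Hoeffding, 1948, Theorem 5.1). Applying this given $\boldsymbol\sigma$ yields $\mathbb E_{\rm alt}G_SG_{S'}\le1+C_1^k|S\cap S'|/r$. Multiplying over the strata, whose sizes we denote by $k_z$, gives
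$$\mathbb E_{\rm alt}F_SF_{S'}\le\exp\big(B\,|S\cap S'|/r\big),\qquad B=\sum_{z\ge1}C_1^{k_z}1\{k_z\ge2\}.$$
Since $n\lambda\le N$,
$$\mathbb EB\le N\sum_{k\ge2}\frac{(C_1n\lambda/N)^k}{k!}\le e^{C_1}\frac{(n\lambda)^2}N\le e^{C_1}c_0^2\,r\log d.$$
For small $c_0$, we have $B\le(r\log d)/6$ with probability at least $0.9$. By Lemma A.4, the two mixtures are within $0.1+Cd^{-1/12}$ in total variation. For large $d_0$ and $M$, the errors of any test therefore sum to at least $1/2$. □

### A.4 Proof of Theorem 4.5

Form $\lfloor d/3\rfloor$ independent triples of nodes, leaving any other nodes isolated. Give each triple an independent fair bit $b$. On $\{\pm1\}^3$, let
$$I_b(\boldsymbol e)\propto\exp(e_1e_3+e_2e_3+be_1e_2).$$
Apply Lemma A.5 to each triple, with these weights and $N=2\lfloor(q-1)/4\rfloor\ge q/4$. Stratum 0 has probability $1-\lambda$ and $\boldsymbol e=0$. Each stratum $z\in[N]$ has probability $\lambda/N$ and is defined as follows.

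- If $z\equiv b\pmod 2$, then $P^{(z)}=I_b$.
- Otherwise $P^{(z)}$ is a point mass at a configuration drawn from $I_{1-b}$, independently over $z$.

A point mass has the form required by Lemma A.5. With $\lambda=C\rho\le1/2$ and $M$ large, every edge has $\kappa_{jk}^2\ge\rho$.

A single observation from stratum $z\ge1$ has mixture law $I_{z\bmod2}$, whatever $b$ is. The data of a triple therefore carry no information about its bit unless some stratum $z\ge1$ is visited twice. Let $p_0$ be the probability that no such stratum is visited twice, and put $m=n\lambda$.

If $N\le\log d$, the hypothesis gives $m\le(\log d)/4$, so $p_0\ge(1-\lambda)^n\ge e^{-2m}\ge d^{-1/2}$. If $N>\log d$, it gives $m\le\sqrt{N\log d}/4\le N/4$. With probability at least $1/2$, at most $2m$ observations fall outside stratum 0. The birthday product then gives $p_0\ge\frac12e^{-4m^2/N}\ge\frac12d^{-1/2}$.

By independence, the Bayes probability of finding all the bits is at most $(1-p_0/2)^{\lfloor d/3\rfloor}$. This is below $1/4$ for $d\ge d_0$. Taking $M$ large completes the proof. □

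### A.5 Proof of Theorem 4.6

**Step (i): Increasing configurations are limits of null models.** Let $(a_i,b_i,z_i)$ be finitely many points that are strictly increasing in every coordinate. Choose a strictly convex differentiable function $G$ with $G'(a_i)=z_i$. Then
$$B(i,m)=G(a_i)-G(a_m)-z_m(a_i-a_m)$$
is nonnegative and vanishes only for $i=m$. Define $B'$ in the same way from the $b_i$.

Give $(a_i,b_l,z_m)$ probability proportional to $\exp\{-MB(i,m)-MB'(l,m)\}$. This is a model (1.1) with $\beta_{13}=\beta_{23}=M$ and $\beta_{12}=0$. As $M\to\infty$, it converges in total variation to the uniform law on the given points. The test therefore has level $\alpha$ under each such uniform law, and under any mixture of their $n$-fold products.

**Step (ii): A random separated set.** Put $L=\sqrt{2\log(40n)}$, $\ell=2L/\sqrt V$ and $N=1/(2\ell)$. The hypothesis ensures that $13n^2\ell\le0.1$. Take a Poisson process of intensity $N$ on the circle $[0,1)$. Let $\Xi$ consist of its points that have no other point within distance $\ell$; this is Matérn's hard-core process. If $\Xi$ is empty, replace it by $\{1/2\}$. Draw $n$ points independently and uniformly from $\Xi$.

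We bound their joint density from below. By Mecke's formula (Last and Penrose, 2017, Theorem 4.4), the expected sum of a function over distinct $n$-tuples of the process equals $N^n$ times the integral of its expectation with the tuple added to the process.

Let $x_1,\dots,x_n$ be more than $2\ell$ apart, and add them to the process. They all survive exactly when their $\ell$-neighborhoods contain no other point, which has probability $e^{-n}$. Given this, another point survives with probability $e^{-1}$ if it is more than $2\ell$ from every $x_i$. The remaining available locations have measure at most $2n\ell$. Hence the conditional mean of $|\Xi|$ is at most $N/e+2n$. By Jensen's inequality, the density at $(x_1,\dots,x_n)$ is at least
$$\frac{(N/e)^n}{(N/e+2n)^n}\ge1-4en^2\ell.$$
The excluded tuples have measure at most $2n^2\ell$. So, except with probability $13n^2\ell\le0.1$, the draws can be coupled to be distinct and equal to $n$ independent uniform variables.

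**Step (iii): Conclusion.** Map each $x\in\Xi$ to $Z=\Phi^{-1}(x)$, where $\Phi$ is the standard normal distribution function. The images are more than $\ell$ apart. Attach to each an independent copy of $(\epsilon_1,\epsilon_2)$ conditioned on $\max_j|\epsilon_j|\le L$. The resulting points $(Z+V^{-1/2}\epsilon_1,Z+V^{-1/2}\epsilon_2,Z)$ are strictly increasing in every coordinate.

The conditioning changes the law of $n$ marks by at most $4ne^{-L^2/2}=0.1$ in total variation. We have thus constructed a mixture as in Step (i) that is within $0.2$ of $P_V^{\otimes n}$. □

## B Proof of the Auxiliary Results

### B.1 Proof of Lemma A.1

Fix $(W,y)$ and let $B=\lceil2K^2\rceil$. Since $\log K\le0.26K$ and $s,n\le K/4$, we have $20\Lambda+n\log n\le B$. Hence $n!\,e^{-B}\le e^{-20\Lambda}$.

Consider the affine functions $\xi_i-\xi_l$ and
$$(y_{a+1}-y_a)(\xi_i-\xi_l)-v/n^3,\qquad a\in[n-1],\quad i,l\in[n],\quad v=0,\dots,n^3B.$$
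There are at most $3n^6B$ of them. By (A.1), they create at most $(9n^6Bd)^s\le e^{8\Lambda}$ cells.

Within a cell the ordering of the $\xi_i$ is fixed, and we relabel so that $\xi_1\le\dots\le\xi_n$. Then $Q_\gamma(\pi)=e^{-U_\gamma(\pi)}/Z_\gamma$, where summation by parts gives
$$U_\gamma(\pi)=\sum_i(y_i-y_{\pi(i)})\xi_i=\sum_{a,b=1}^{n-1}g_{ab}(\gamma)N_{ab}(\pi),$$
with
$$g_{ab}=(y_{a+1}-y_a)(\xi_{b+1}-\xi_b)\ge0,\qquad N_{ab}(\pi)=n-\max(a,b)-|\{i>b:\pi(i)>a\}|\in\{0,\dots,n\}.$$
The identity permutation has $U_\gamma=0$, so $Z_\gamma\ge1$.

Let $\gamma$ and $\gamma'$ lie in the same cell. For each $(a,b)$, either both values of $g_{ab}$ exceed $B$, or they differ by at most $n^{-3}$. Call $\pi$ *heavy* if $N_{ab}(\pi)>0$ for some index of the first kind. A heavy permutation has $U_\gamma,U_{\gamma'}>B$. Every other permutation has $|U_\gamma-U_{\gamma'}|\le1$. It follows that $Z_{\gamma'}\le eZ_\gamma+n!\,e^{-B}\le(e+1)Z_\gamma$, and therefore
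$$Q_\gamma(\pi)\le\max\{11\,Q_{\gamma'}(\pi),\ e^{-B}\}\quad\text{for all }\pi.$$
Choosing a representative $\gamma'\in\Gamma'$ in each cell that meets $\Gamma'$, we obtain
$$\sum_{\pi\in\mathcal A}\sup_{\Gamma'}Q_\gamma(\pi)\le11e^{8\Lambda}\sup_{\Gamma'}Q_\gamma(\mathcal A)+e^{-20\Lambda}.$$
Every permutation in the event of the lemma satisfies $Q_\beta(\pi)\le e^{-t}\sup_{\Gamma'}Q_\gamma(\pi)$. Summing over these permutations completes the proof. □

### B.2 Proof of Lemma A.2

(a) By monotonicity, $D(t,u;a)\ge D(t,u;0)$. Conditioning on the unordered pair $\{Y,Y'\}$ shows that $D(t,u;0)$ is the squared Hellinger distance between $P_t\otimes P_u$ and its symmetrization. Passing to the first marginal gives
$$D(t,u;0)\ge h^2\big(P_t,(P_t+P_u)/2\big)\ge\mathrm{TV}^2(P_t,P_u)/8.$$

(b) Put $\delta=t_2-t_1$, $p_i=p_{t_i}$ and $\psi(x)=\min(1,x^2)$. All integrals are with respect to $\mu$. On $(-\infty,0]$ we have $(\log\phi)'\ge1/2$ and $\phi(x)\ge e^x/2$. Hence, for $x_1\le x_2\le0$,
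$$H(x_1,x_2)\ge\tfrac12\phi(x_2)\big(1-e^{-(x_2-x_1)/4}\big)^2\ge e^{x_2}\psi(x_2-x_1)/100.$$

Write $u=u_+$ and $a=a_+$. For $y>y'$, set $x_i=(y-y')(t_i-u)\le0$. In the definition of $D$, keep only the event $Y<Y'$ and use $H(-x,-x')=H(x,x')$. This gives
$$D(t_i,u;a)\ge\iint_{y>y'}(p_1\wedge p_2)(y')\,p_u(y)\,H\big(x_i,(y-y')a\big).$$
By the triangle inequality for $h$, the two values of $H$ sum to at least $H(x_1,x_2)/2$, whatever $a$ is. The exponential family structure gives
$$e^{x_2}p_2(y')p_u(y)=p_2(y)p_u(y').$$
With $g=(p_1\wedge p_2)/p_2\in[0,1]$, it follows that
$$\sum_{i=1}^2D(t_i,u;a)\ge\frac1{200}\iint_{y>y'}g(y')p_u(y')\,p_2(y)\,\psi\big(\delta(y-y')\big).$$

Let $y_0$ be a median of the measure with density $p_1\wedge p_2$, whose mass is at least $3/4$. Then
$$\int_{y'\le y_0}gp_u\ge\int_{y'\le y_0}gp_2-\frac18\ge\frac14.$$
Restricting the double integral to $y'\le y_0<y$ yields
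$$\sum_{i=1}^2D(t_i,u_+;a_+)\ge\frac{A_+}{800},\qquad A_+=\int_{y>y_0}\psi\big(\delta(y-y_0)\big)p_2(y).$$
The reflection $(y,t)\mapsto(-y,-t)$ gives
$$\sum_{i=1}^2D(t_i,u_-;a_-)\ge\frac{A_-}{800},\qquad A_-=\int_{y<y_0}\psi\big(\delta(y_0-y)\big)p_1(y).$$

It remains to show that $h^2(P_{t_1},P_{t_2})\le A_++A_-$. Write $p_2/p_1=re^{\delta(y-y_0)}$. By the same reflection we may assume $r\le1$. Then
$$\int(\sqrt{p_2}-\sqrt{rp_1})^2=\int_{y>y_0}p_2\big(1-e^{-\delta(y-y_0)/2}\big)^2+r\int_{y<y_0}p_1\big(1-e^{-\delta(y_0-y)/2}\big)^2\le A_++A_-.$$
The left side is at least the squared distance from $\sqrt{p_2}$ to the line spanned by $\sqrt{p_1}$. This distance is $1-(\int\sqrt{p_1p_2})^2\ge h^2(P_{t_1},P_{t_2})$. □

### B.3 Proof of Lemma A.3

Deleting an observation lowers $M$ by at most the weight of its pair in a fixed optimal matching. These decrements lie in $[0,1]$ and sum to at most $2M$. The Efron–Stein inequality gives $\operatorname{Var}M\le2\,\mathbb EM$. We bound the mean in three steps.

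In this proof $W$ denotes a single copy of $\boldsymbol X_{\setminus j}$, and we write $\eta(w)=\beta^Tw$ and $\xi(w)=\gamma^Tw$. Obtain $\widetilde W$ by resampling coordinate $k$ of $W$ given its other coordinates. The pair $(W,\widetilde W)$ is exchangeable, and $\xi(W)=\xi(\widetilde W)$ because $\gamma_k=0$. Under $P^{jk}$, the conditional law of $X_j$ is $\mathbb E[P_{\eta(\widetilde W)}\mid W]$. By convexity of $h^2$,
$$\kappa^2\le\mathbb E\,h^2\big(P_{\eta(W)},P_{\eta(\widetilde W)}\big).\tag{B.1}$$

**Step (i): Bins.** Attach an independent uniform variable to each point to break ties. Let $\zeta=\kappa^2/(40R)$, and take the $R$ short intervals of Definition 2.3. For each interval $I$, order the points with $\eta(w)\in I$ by $\eta$. Starting from the bottom, cut them into consecutive *$\eta$-bins* of probability $\zeta$, leaving a remainder of probability less than $\zeta$. Define *$\xi$-bins* in the same way, ordering the same points by $\xi$.

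Within the interval of $w$, define three bins:

- $B_1(w)$ is the $\eta$-bin following that of $w$;
- $B_2(w)$ is the $\eta$-bin preceding that of $w$;
- $B_3(w)$ is the $\xi$-bin following that of $w$.

Call $w$ *good* if all three exist. A point fails to be good with probability at most $\kappa^2/8+5R\zeta=\kappa^2/4$. By (B.1),
$$\mathbb E\big[h^2(P_{\eta(W)},P_{\eta(\widetilde W)});\ W,\widetilde W\text{ good}\big]\ge\kappa^2/2.\tag{B.2}$$

**Step (ii): An informative target bin.** For a bin $B$ and an independent copy $W'$ of $W$, put
$$\bar D(w,B)=\mathbb E\big[D\big(\eta(w),\eta(W');\xi(w)-\xi(W')\big)\,\big|\,W'\in B\big].$$
We claim that, for good points $w,\widetilde w$ with $\xi(w)=\xi(\widetilde w)$,
$$\sum_{r=1}^3\ \sum_{v,v'\in\{w,\widetilde w\}}\bar D\big(v,B_r(v')\big)\ge\frac{h^2(P_{\eta(w)},P_{\eta(\widetilde w)})}{800}.\tag{B.3}$$
Assume $t_1=\eta(w)\le t_2=\eta(\widetilde w)$.

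If $\mathrm{TV}(P_{t_1},P_{t_2})\le1/4$, apply Lemma A.2(b) with $u_+$ coming from a point of $B_1(\widetilde w)$ and $u_-$ from a point of $B_2(w)$, and average. The lemma applies because $w$ and $\widetilde w$ have the same $\xi$-difference from any third point.

If $\mathrm{TV}(P_{t_1},P_{t_2})>1/4$, take any $w'\in B_3(w)$. The value $u=\eta(w')$ lies in the short interval containing $t_1$. Hence $u<t_2$ and $\mathrm{TV}(P_u,P_{t_2})>1/8$, while $\xi(\widetilde w)-\xi(w')\le0$. Lemma A.2(a) gives $\bar D(\widetilde w,B_3(w))\ge1/512$. This proves (B.3).

By (B.2), one of the twelve terms of (B.3) has expectation at least $\kappa^2/19200$ on the event that both points are good. By exchangeability, we may take its first argument to be $W$. Call its second argument the *target* of $W$. There is no target if either point fails to be good.

We have obtained a randomized rule that assigns targets to observations. The possible targets are disjoint bins of probability $\zeta$, each is chosen with probability at most $\zeta$, and
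$$\mathbb E\,\bar D(W,\text{target})\ge\kappa^2/19200,$$
where $\bar D=0$ if there is no target.

**Step (iii): The matching.** Let $b=\min\{\lfloor n/2\rfloor,\lfloor1/(2\zeta)\rfloor\}$. Form $\lfloor n/(2b)\rfloor$ disjoint groups of observations, each with $b$ senders and $b$ receivers. There are at least $n/4$ senders in total. Assign their targets independently.

Match a sender with the first receiver of its group that lies in its target, provided that such a receiver exists and no other sender of the group has the same target. This defines a matching. Given a sender and its target, it is matched with probability at least
$$(1-b\zeta)\{1-(1-\zeta)^b\}\ge b\zeta/4,$$
and its partner then has the law of $W'$ conditioned on the target. Since $b\zeta\ge\min(n\zeta/3,1/4)$,
$$\mathbb EM(\gamma)\ge\frac n4\cdot\frac{b\zeta}4\cdot\frac{\kappa^2}{19200}\ge c\,n\kappa^2\min\{1,\ n\kappa^2/R\}.\qquad\square$$

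### B.4 Proof of Lemma A.5

Absorb the squares $e_j^2$ and all constants into the single-site factors, so that
$$\lambda_zP^{(z)}(\boldsymbol e)=\exp\Big\{-\frac12\sum_{j<k}\beta_{jk}(e_j-e_k)^2\Big\}\prod_j\widetilde\nu_{j,z}(e_j).$$
For $M\ge3$, the value $x_j=Mz_j+e_j$ determines $(z_j,e_j)$. Give $\boldsymbol x$ the weight
$$\exp\Big\{-\frac12\sum_{j<k}\beta_{jk}(x_j-x_k)^2\Big\}\prod_j\widetilde\nu_{j,z_j}(e_j),$$
and normalize to obtain $P^M$. Expanding the squares shows that $P^M$ has the form (1.1), with weights $\beta_{jk}$.

A configuration with $z_1=\dots=z_d=z$ has weight exactly $\lambda_zP^{(z)}(\boldsymbol e)$. In any other configuration, connectivity provides an edge with $z_j\ne z_k$, so its weight tends to zero. There are finitely many configurations, which proves convergence in total variation.

On the fixed finite space of labels $(z_j,e_j)_{j\le d}$, the map $P\mapsto P^{jk}$ is continuous, and hence so is $\kappa_{jk}^2$. In the limiting law, any third coordinate reveals $z$. Its squared strength is therefore $\sum_z\lambda_z\kappa_{jk}^2(P^{(z)})$. □
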